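\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\bu}{\mathbf u}
\newcommand{\U}{\mathcal U}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline u}
\newcommand{\up}{\overline u}

\title{A bang-off-bang principle for arbitrary targets in the sparse drug control of a relaxed phase field tumor growth model}
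\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a tracking problem with box constraints and an $L^1$ penalty for a three-dimensional tumor growth model of Cahn--Hilliard type with logarithmic potential and two relaxation terms. The drug $u_1$ acts through the product $h(\vp)u_1$, where $\vp$ is the tumor fraction, $h>0$ and $h'\ne0$. We prove that, for every target, each locally optimal drug control equals zero or one of its bounds outside a set of measure $O(\sqrt{b_3|\ln b_3|})$ as the Tikhonov weight $b_3$ tends to zero. For $b_3=0$ the exceptional set is null. No coercivity, genericity, or hypothesis on the level sets of the adjoint state is needed. The estimate is uniform on bounded sets of targets, and among such estimates its exponent is best possible. It is false for constant $h$. The same argument shows that optimal controls exist for every lower semicontinuous nonnegative drug cost that vanishes exactly at zero. This covers the volume of the treated region and finite sets of dose levels. For bounded targets and $h\in C^4$, we also bound the spatial total variation of optimal drug controls away from the initial time, uniformly in $b_3$.

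\medskip\noindent
{\bf Key words:} Optimal control, tumor growth models, sparsity, bang-off-bang controls, second-order necessary conditions, $L^0$ cost

\medskip\noindent
{\bf MSC2020 Subject Classification:} 35K57, 49J20, 49J30, 49K20, 49K30, 49N60.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded, connected open set with smooth boundary $\Gamma$ and outward normal derivative $\dn$. Fix $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. For positive constants $\alpha,\beta,\chi$, we study the following problem.

\medskip\noindent
{\bf (CP)}\quad Minimize
\begin{equation}\label{cost}
\frac{b_1}2\iint_Q|\vp-\widehat\vp_Q|^2+\frac{b_2}2\int_\Omega|\vp(T)-\widehat\vp_\Omega|^2
+\frac{b_3}2\iint_Q(u_1^2+u_2^2)+\kappa\iint_Q(|u_1|+|u_2|)
\end{equation}
over the controls $\bu=(u_1,u_2)$ with $\lo_i\le u_i\le\up_i$, where
\begin{align}
&\alpha\dt\mu+\dt\vp-\Delta\mu=P(\vp)(\sigma+\chi(1-\vp)-\mu)-h(\vp)u_1&&\text{in }Q,\label{ss1}\\
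&\beta\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{ss2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp-P(\vp)(\sigma+\chi(1-\vp)-\mu)+u_2&&\text{in }Q,\label{ss3}\\
&\dn\mu=\dn\vp=\dn\sigma=0&&\text{on }\Sigma,\label{ss4}\\
&(\mu,\vp,\sigma)(0)=(\mu_0,\vp_0,\sigma_0)&&\text{in }\Omega.\label{ss5}
\end{align}

This is a relaxed form of the tumor model of Hawkins-Daarud, van der Zee and Oden \cite{HZO}. Its unknowns are the tumor fraction $\vp$, the chemical potential $\mu$ and the nutrient $\sigma$. The function $P$ is a proliferation rate, and $F$ is a double-well potential of logarithmic type. The control $u_2$ is a nutrient supply. The control $u_1$ is a cytotoxic drug, and the factor $h(\vp)$ makes it act where tumor cells are present. A typical choice is $h(\vp)=(1+\vp)/2$.

Colli, Signori and Sprekels \cite{CSS} proved well-posedness of \eqref{ss1}--\eqref{ss5} and gave a second-order analysis for $\kappa=0$. Sparsity terms for this system and a related one were introduced in \cite{ST21,CSS22}. Our starting point is the paper \cite{ST} by Sprekels and Tr\"oltzsch, which establishes second-order sufficient conditions for $b_3>0$ and $\kappa>0$. For technical reasons, $h(\vp)$ is replaced there by a given function $h(x,t)$.

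The purpose of the $L^1$ term is to keep the treated region $\{u_1\ne0\}$ small. What it measures, however, is the total dose, and a small dose can be spread over a large region. The sparsity theorem in \cite{ST} says that $u_1$ vanishes exactly where $|hp|\le\kappa$, with an adjoint state $p$. It does not say whether such spreading occurs. Dose and treated volume are tied together when the control is \emph{bang-off-bang}, that is, when it takes only the values $\lo_1,0,\up_1$.

For distributed tracking problems with $b_3=0$, this property can fail. It is usually secured by an assumption on the level sets of the unknown adjoint state, as in \cite{WW,CWW}, or obtained after a generic perturbation \cite{DW}. One may instead penalize the treated volume directly. Then weak lower semicontinuity is lost, and solvability again rests on additional hypotheses or on a regularization \cite{IK,Wa}. The same difficulty arises for finite sets of control values \cite{CK}.

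We show that the coupling $h(\vp)u_1$ removes these difficulties. Assume that $\kappa>0$, and that $h>0$ and $h'\neq0$ on $(-1,1)$. Under the standard conditions listed in Sections 2 and 3, we prove the following.
\begin{itemize}
\item For all targets and all $b_3\in(0,1]$, every local minimizer satisfies
\begin{equation}\label{intro}
\big|\{u_1\notin\{\lo_1,0,\up_1\}\}\big|\le C\sqrt{b_3\ln(2/b_3)} .
\end{equation}
For $b_3=0$, its drug control is bang-off-bang (Theorem \ref{main}). This holds even if the target is produced by a constant half dose.
\item The drug cost may be replaced by any lower semicontinuous function with values in $[0,+\infty]$ that vanishes exactly at zero. The problem remains solvable and has the same solutions as its convexification (Theorem \ref{nonconvex}).
\item If $\widehat\vp_Q$ is bounded and $h\in C^4$, then the spatial total variation of the drug control of every $L^2$-local minimizer is integrable away from $t=0$, with a bound independent of $b_3\in[0,1]$ (Theorem \ref{bv}).
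\item The constant in \eqref{intro} is uniform on bounded sets of targets, and no estimate with this property has a better exponent than $1/2$. For constant $h$, which is admitted in \cite{ST}, the left-hand side need not tend to zero (Theorem \ref{sharp}).
\end{itemize}
These results concern the drug only, and nothing is claimed about $u_2$. They use both $\alpha>0$ and $\beta>0$, and the constants depend on these parameters. We do not know whether the logarithm in \eqref{intro} is needed.

Excluding intermediate control values by means of the second variation is a classical idea for ordinary differential equations; see \cite{KKM} and, for cancer models, \cite{SL}. For partial differential equations, the closest results known to us are the bang-bang theorems of Mazari, Nadin and Privat \cite{MNP} and Mazari \cite{Ma}. They treat scalar bilinear equations with a monotone payoff, where the maximum principle gives the second variation a sign at high frequencies. Related pointwise sign conditions are derived in \cite{MN}, and the free boundaries of bilinear problems are studied in \cite{FMP}.

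Our cost is not monotone, and we use no comparison principle for the system. We use instead that the drug reaches $\vp$ only through two successive heat equations. In the second variation, a short pulse therefore hardly interacts with itself, while it interacts strongly with a nearby later pulse. The strength is proportional to $h'(\vp)p$, and the $L^1$ term keeps $p$ away from zero wherever the dose is intermediate. Since a positive semidefinite form with small diagonal entries has small off-diagonal entries, one of the two pulses must have little mass. We obtain \eqref{intro} by applying this observation at all scales.

Section 2 contains the assumptions and an estimate for the linearized system with $L^1$ data. In Section 3 we isolate the principal part of the second variation and prove the four results above. A regularity lemma is deferred to the Appendix.

We finish with notation. The norm of $L^m(Q)$ is $\|\cdot\|_m$, the measure and the indicator function of a set $E$ are $|E|$ and $\one_E$, and $B_\rho(x)$ is a ball in $\R^3$. For $1<m<\infty$, let
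\[
W_m:=\{w\in W^{1,m}(0,T;L^m(\Omega))\cap L^m(0,T;W^{2,m}(\Omega)):\ \dn w=0\text{ on }\Sigma\}.
\]
For $\gamma>0$, we write $\cH_\gamma f$ for the solution of $\gamma\dt w-\Delta w=f$, $\dn w=0$, $w(0)=0$. By maximal regularity \cite{DHP}, $\cH_\gamma$ is bounded from $L^m(Q)$ to $W_m$. We use the embeddings \cite[Ch.~II, Lem.~3.3]{LSU}
\begin{equation}\label{emb}
\begin{gathered}
W_{3/2}\subset L^3(Q),\qquad W_2\subset L^{10}(Q),\qquad W_3\subset C^0(\overline Q),\\
W_{10}\subset C^{0,1/2}(\overline Q)\cap L^\infty(0,T;C^{1,1/2}(\overline\Omega)).
\end{gathered}
\end{equation}
The positive constants $c,C,K$ may depend on the data of the state system, the control bounds and $\kappa$, and on upper bounds for $b_1$, $b_2$, $\|\widehat\vp_Q\|_2$ and $\|\widehat\vp_\Omega\|_{H^1(\Omega)}$. They never depend on $b_3$ or on the control.

\section{General setting and the linearized state system}

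The data of the state system are subject to the following conditions.
\begin{description}
\item[(A1)] $\alpha>0$, $\beta>0$ and $\chi>0$.
\item[(A2)] $F=F_1+F_2$. Here $F_2\in C^5(\R)$, and $F_2'$ is Lipschitz continuous. The function $F_1:\R\to[0,+\infty]$ is convex, lower semicontinuous and of class $C^5$ on $(-1,1)$, with $F_1(0)=0$ and $F_1'(z)\to\pm\infty$ as $z\to\pm1$.
\item[(A3)] $P,h\in C^3(\R)\cap W^{3,\infty}(\R)$, $P\ge0$, and $h>0$ on $(-1,1)$.
\item[(A4)] $\mu_0,\sigma_0\in H^1(\Omega)\cap L^\infty(\Omega)$, $\vp_0\in H^2(\Omega)$, $\dn\vp_0=0$, and $\max_{\overline\Omega}|\vp_0|<1$.
\item[(A5)] The constants $\lo_i,\up_i$ satisfy $\lo_1\le0<\up_1$ and $\lo_2\le0\le\up_2$. With $\U:=L^\infty(Q)^2$, the admissible set is
$\uad:=\{\bu\in\U:\ \lo_i\le u_i\le\up_i\text{ a.e. in }Q,\ i=1,2\}$.
\end{description}
We fix an open ball $\U_R\subset\U$, centered at the origin, that contains $\uad$.

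\begin{remark}
These conditions admit $F_1(z)=(1+z)\ln(1+z)+(1-z)\ln(1-z)$ and $h(z)=(1+z)/2$ on $(-1,1)$. They also admit the physical constraint $\lo_1=0$, and therapies by the drug alone ($\lo_2=\up_2=0$).
\end{remark}

The next result is contained in \cite[Thms.~2.3 and 4.4]{CSS}.

\begin{theorem}\label{state}
Let {\bf (A1)}--{\bf (A5)} hold. For each $\bu\in\U_R$, the system \eqref{ss1}--\eqref{ss5} has a unique strong solution $\mathcal S(\bu)=(\mu,\vp,\sigma)$. The map $\mathcal S:\U_R\to(W_2\cap L^\infty(Q))^3$ is bounded and twice continuously Fr\'echet differentiable. Moreover, $\vp$ stays in a bounded subset of $W^{1,\infty}(0,T;L^2(\Omega))\cap L^\infty(0,T;H^2(\Omega))$, and there are $r_*,r^*$, independent of $\bu$, such that
\begin{equation}\label{sep}
-1<r_*\le\vp\le r^*<1\quad\text{in }\overline Q .
\end{equation}
\end{theorem}

\begin{remark}\label{weak}
By these bounds, $\vp$ ranges in a relatively compact subset of $C^0(\overline Q)$. Passing to the limit in the equations, we see that $\vp^n\to\vp$ uniformly whenever admissible controls $\bu^n$ converge weakly to $\bu$ in $L^2(Q)^2$.
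\end{remark}

Only the drug will be varied. Let $\bu\in\uad$ and $v\in L^\infty(Q)$, and put
\[
(\eta^v,\xi^v,\theta^v):=\mathcal S'(\bu)[(v,0)],\qquad N:=\sigma+\chi(1-\vp)-\mu,\qquad N^v:=\theta^v-\chi\xi^v-\eta^v .
\]
This triple has zero initial values and solves
\begin{align}
\alpha\dt\eta^v+\dt\xi^v-\Delta\eta^v&=P(\vp)N^v+P'(\vp)N\xi^v-h'(\vp)u_1\xi^v-h(\vp)v,\label{l1}\\
\beta\dt\xi^v-\Delta\xi^v&=\eta^v+\chi\theta^v-F''(\vp)\xi^v,\label{l2}\\
\dt\theta^v-\Delta\theta^v+\chi\Delta\xi^v&=-P(\vp)N^v-P'(\vp)N\xi^v.\label{l3}
\end{align}
We abbreviate this system by $\cL y=Ay-(h(\vp)v,0,0)$, where $\cL$ is the operator on the left. By Theorem \ref{state}, the matrix $A$ is bounded in $L^\infty(Q)^{3\times3}$, uniformly in $\bu$.

\begin{lemma}\label{linear}
Let $1<m<\infty$ and $f\in L^m(Q)^3$. The problem $\cL y=Ay+f$, $y(0)=0$, has a unique solution in $W_m^3$, and $\|y\|_{W_m^3}\le C_m\|f\|_m$. The same holds for $\cL^*y=A^{\top}y+f$, $y(T)=0$, where $\cL^*$ is the formal adjoint of $\cL$.
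\end{lemma}

\begin{proof}
For $A=0$, solve the second equation first and then the other two. Maximal regularity gives the estimate, with the same constant on every cylinder $Q_t:=\Omega\times(0,t)$. If $y(0)=0$, then
\[
\|y\|^m_{L^m(Q_t)}\le T^{m-1}\int_0^t\|\dt y\|^m_{L^m(Q_\tau)}\,d\tau .
\]
Hence the $n$th power of $\cL^{-1}A$ has norm at most $C_m^n(n!)^{-1/m}$ in $L^m(Q)^3$, and the general case follows from the Neumann series. For $\cL^*$, reverse time and solve the second equation last.
\end{proof}

The principal part of the map $v\mapsto\xi^v$ is described by $\cG:=\cH_\beta\cH_\alpha$. If $k$ is the Neumann heat kernel of $\Omega$, the semigroup property gives
\begin{gather*}
(\cG f)(x,t)=\int_0^t\!\!\int_\Omega G(t-t',x,y)f(y,t')\,dy\,dt',\\
G(\tau,x,y)=\frac1{\alpha\beta}\int_0^\tau k\Big(\frac{\tau'}\alpha+\frac{\tau-\tau'}\beta,x,y\Big)\,d\tau' .
\end{gather*}
On bounded time intervals, $k(t,x,y)$ is bounded above and below by expressions of the form $c\,t^{-3/2}e^{-|x-y|^2/(c't)}$; see \cite{GS}. Therefore
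\begin{equation}\label{gauss}
c\,\tau^{-1/2}e^{-|x-y|^2/(c\tau)}\le G(\tau,x,y)\le C\tau^{-1/2}e^{-|x-y|^2/(C\tau)}
\end{equation}
for $0<\tau\le T$ and $x,y\in\Omega$. In particular, $\cG$ is bounded in $L^1(Q)$ and in $L^\infty(Q)$.

\begin{lemma}\label{L1}
For all $\bu\in\uad$ and $v\in L^\infty(Q)$,
\[
\|\xi^v+\cG(h(\vp)v)\|_\infty+\|\xi^v\|_3+\|N^v\|_{3/2}+\|\xi^v(T)\|_{L^2(\Omega)}\le C\|v\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\eta_0:=-\cH_\alpha(h(\vp)v)$. We have $\int_\Omega k(t,x,y)^{3/2}dx\le Ct^{-3/4}$, which is integrable in $t$. So Minkowski's inequality gives $\|\eta_0\|_{3/2}\le C\|v\|_1$.

The triple $y:=(\eta^v-\eta_0,\xi^v,\theta^v)$ solves $\cL y=Ay+A(\eta_0,0,0)$. By Lemma \ref{linear} with $m=3/2$ and \eqref{emb}, $\|y\|_3\le C\|v\|_1$. This bounds the second and third terms. By \eqref{l2},
\[
\xi^v+\cG(h(\vp)v)=\cH_\beta\big(\eta^v-\eta_0+\chi\theta^v-F''(\vp)\xi^v\big).
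\]
The right-hand side is bounded by $C\|v\|_1$ in $W_3$, and hence in $C^0(\overline Q)$. The bound for $\xi^v(T)$ now follows, since $\|G(\tau,\cdot,y)\|_{L^2(\Omega)}\le C\tau^{1/4}$ by \eqref{gauss}.
\end{proof}

\section{The optimal control problem}

Throughout this section we assume {\bf (A1)}--{\bf (A5)} and the first two of the following conditions. The third is assumed where indicated.
\begin{description}
\item[(C1)] $b_1\ge0$, $b_2\ge0$, $b_3\in[0,1]$ and $\kappa>0$.
\item[(C2)] $\widehat\vp_Q\in L^2(Q)$ and $\widehat\vp_\Omega\in H^1(\Omega)$.
\item[(C3)] $h'$ has no zero in $(-1,1)$.
\end{description}
Let $\cT(\bu)$ be the sum of the two tracking terms in \eqref{cost}, evaluated at $\mathcal S(\bu)$. For a lower semicontinuous drug cost $j:[\lo_1,\up_1]\to[0,+\infty]$ with $j(0)=0$, put
\[
J_j(\bu):=\cT(\bu)+\iint_Qj(u_1)+\iint_Q\Big(\frac{b_3}2u_2^2+\kappa|u_2|\Big).
\]
Problem {\bf (CP)} corresponds to $j(z)=\frac{b_3}2z^2+\kappa|z|$, in which case we write $\widehat J$ for $J_j$. If $j$ is convex, then by Remark \ref{weak} the functional $J_j$ attains its minimum on every nonempty convex subset of $\uad$ that is closed in $L^2(Q)^2$.

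A \emph{local minimizer} is a control of finite cost that is optimal in a $\U$-neighborhood relative to $\uad$. Global minimizers and local minimizers in the sense of $L^2(Q)^2$ are special cases.

The adjoint state $(p,q,r)$ of $\bu\in\uad$ solves
\begin{align}
&-\dt p-\beta\dt q-\Delta q+\chi\Delta r+F''(\vp)q+h'(\vp)u_1p\nonumber\\
&\qquad+(\chi P(\vp)-P'(\vp)N)(p-r)=b_1(\vp-\widehat\vp_Q),\label{a1}\\
&-\alpha\dt p-\Delta p=q-P(\vp)(p-r),\label{a2}\\
&-\dt r-\Delta r=\chi q+P(\vp)(p-r),\label{a3}\\
&p(T)=r(T)=0,\qquad\beta q(T)=b_2(\vp(T)-\widehat\vp_\Omega),\label{a4}
\end{align}
with homogeneous Neumann conditions. The terminal value of $q$ lies in $H^1(\Omega)$, so it is the trace of a function in $W_2$. After subtracting this function, Lemma \ref{linear} yields a unique solution, bounded in $W_2^3\subset L^{10}(Q)^3$. Maximal regularity in \eqref{a2} and \eqref{a3} then gives
\begin{equation}\label{adj}
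\|q\|_{W_2}+\|p\|_{W_{10}}+\|r\|_{W_{10}}\le C .
\end{equation}

\subsection{The second variation and necessary optimality conditions}

We write $\cT'(\bu)[v]$ and $\cT''(\bu)[v,w]$ for the derivatives in the directions $(v,0)$ and $(w,0)$. If $y\in W_2^3$ solves $\cL y=Ay+f$, $y(0)=0$, then integration by parts gives
\begin{equation}\label{dual}
b_1\iint_Q(\vp-\widehat\vp_Q)y_2+b_2\int_\Omega(\vp(T)-\widehat\vp_\Omega)y_2(T)=\iint_Q(f_1p+f_2q+f_3r).
\end{equation}
In particular,
\begin{equation}\label{first}
\cT'(\bu)[v]=-\iint_Qs\,v,\qquad\text{where }s:=h(\vp)p .
\end{equation}
We call $s$ the switching function.

Differentiating the state system twice shows that $\mathcal S''(\bu)[(v,0),(w,0)]$ solves $\cL y=Ay+f$, $y(0)=0$, with
\begin{gather*}
f_3=-P''(\vp)N\xi^v\xi^w-P'(\vp)(\xi^vN^w+\xi^wN^v),\qquad f_2=-F'''(\vp)\xi^v\xi^w,\\
f_1=-f_3-h''(\vp)u_1\xi^v\xi^w-h'(\vp)(\xi^vw+\xi^wv).
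\end{gather*}
By the chain rule and \eqref{dual},
\begin{equation}\label{second}
\cT''(\bu)[v,w]=-\iint_Qh'(\vp)p\,(\xi^vw+\xi^wv)+\cR[v,w],
\end{equation}
where
\begin{align}
\cR[v,w]:={}&\iint_Q\big(b_1-F'''(\vp)q-h''(\vp)u_1p+P''(\vp)N(p-r)\big)\xi^v\xi^w\nonumber\\
&+\iint_QP'(\vp)(p-r)(\xi^vN^w+\xi^wN^v)+b_2\int_\Omega\xi^v(T)\xi^w(T).\label{rem}
\end{align}
The first term in \eqref{second} is absent in the setting of \cite{ST}. In the next lemma it produces the singular kernel $G$, while everything else acts like a bounded kernel.

\begin{lemma}\label{kernel}
There is a constant $K$ such that, for all $\bu\in\uad$ and $v,w\in L^\infty(Q)$,
\[
\Big|\cT''(\bu)[v,w]-\iint_Qh'(\vp)p\,\big(w\,\cG(h(\vp)v)+v\,\cG(h(\vp)w)\big)\Big|\le K\|v\|_1\|w\|_1 .
\]
In particular, $|\cT''(\bu)[v,w]|\le C\|v\|_1\|w\|_\infty$.
\end{lemma}

\begin{proof}
By Theorem \ref{state} and \eqref{adj}, the coefficient of $\xi^v\xi^w$ in \eqref{rem} is bounded in $L^3(Q)$, and $p,r$ are bounded in $L^\infty(Q)$. H\"older's inequality and Lemma \ref{L1} give $|\cR[v,w]|\le C\|v\|_1\|w\|_1$. In the first term of \eqref{second}, replace $\xi^v$ by $-\cG(h(\vp)v)$ and $\xi^w$ by $-\cG(h(\vp)w)$. By Lemma \ref{L1}, the error obeys the same bound. The last assertion follows because $\cG$ is bounded in $L^1(Q)$ and $L^\infty(Q)$.
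\end{proof}

\begin{lemma}[Necessary conditions]\label{nec}
Let $\bu^*$ be a local minimizer of $J_j$, with switching function $s^*$. Suppose that $j(z)=\frac b2z^2+\lambda z+\mathrm{const}$ on an open interval $(z',z'')\subset[\lo_1,\up_1]$, and let $E:=\{z'<u_1^*<z''\}$. Then $s^*=bu_1^*+\lambda$ a.e. in $E$, and
\begin{equation}\label{snc}
b\|v\|_2^2+\cT''(\bu^*)[v,v]\ge0\quad\text{for all $v\in L^\infty(Q)$ that vanish outside $E$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be as in \eqref{snc}, and let $v_n$ be its product with the indicator function of $\{z'+\frac1n<u_1^*<z''-\frac1n\}$. The function $\tau\mapsto J_j(u_1^*+\tau v_n,u_2^*)$ is of class $C^2$ near $0$ and has a local minimum there. Hence
\[
\iint_Q(bu_1^*+\lambda-s^*)v_n=0,\qquad b\|v_n\|_2^2+\cT''(\bu^*)[v_n,v_n]\ge0 .
\]
Let $n\to\infty$, using the last estimate of Lemma \ref{kernel}.
\end{proof}

For a local minimizer of {\bf (CP)} with $b_3>0$, the identity \eqref{first} leads in the usual way (compare \cite[Sect.~3.2]{ST}) to the projection formula
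\begin{equation}\label{proj}
u_1^*=\Phi(s^*),\qquad\Phi(z):=\max\big\{\lo_1,\min\{\up_1,b_3^{-1}\operatorname{sign}(z)(|z|-\kappa)^+\}\big\}.
\end{equation}

\subsection{Sets on which the second variation is nonnegative}

The following estimate is the core of the paper. We state it for a general density $f$, because it will be applied both to indicator functions and to the gradient of the control.

\begin{proposition}\label{key}
Assume {\bf (C3)}. Let $\bu^*\in\uad$, $b\ge0$, $\lambda_0>0$, and let $E\subset Q$ be a measurable set for which \eqref{snc} holds. Suppose that either $s^*\ge\lambda_0$ a.e. in $E$, or $s^*\le-\lambda_0$ a.e. in $E$.

Let $\ell\in(0,1]$ and $\eps\ge0$. Let $f\in L^\infty(\R^3\times\R)$ be nonnegative and vanish outside $E$. Assume that $bf\le\eps$ and that, for a.e. $t$,
\begin{equation}\label{frost}
\int_{B_\rho(x)}f(y,t)\,dy\le\rho^2\quad\text{for all }x\in\R^3\text{ and }0<\rho\le\ell .
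\end{equation}
Then, with a constant that also depends on $\lambda_0$ but not on $b,E,\ell,\eps,f$,
\begin{equation}\label{keyest}
\iint_Qf\le C\,\big(\ell+\eps\ell^{-2}\big)\sqrt{\ln(2/\ell)} .
\end{equation}
\end{proposition}

\begin{proof}
Put $\omega:=\ell+\eps\ell^{-2}$ and $\cB[v,w]:=b\iint_Qvw+\cT''(\bu^*)[v,w]$. By \eqref{sep}, {\bf (A3)} and {\bf (C3)}, we have $c\le h(\vp^*)\le C$. Moreover, the bounded function $h'(\vp^*)p^*=(h'/h)(\vp^*)s^*$ has one sign on $E$, and its modulus there is at least $c\lambda_0$. Covering large balls by balls of radius $\ell$, we deduce from \eqref{frost} that
\begin{equation}\label{frost2}
\int_{B_\rho(x)}f(y,t)\,dy\le C\big(\rho^2+\rho^3/\ell\big)\quad\text{for all }\rho>0 .
\end{equation}
A \emph{pulse} is a function $v=f\one_{D\times I}$, where $D\subset\R^3$ is a cube and $I$ is an interval of length $\ell^2$. Its \emph{mass} is $\|v\|_1$.

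\medskip
(i) \emph{One pulse.} For $0<\tau\le\min\{\ell^2,T\}$, the bounds \eqref{gauss} and \eqref{frost2} give
\[
\int_\Omega G(\tau,x,y)f(y,t)\,dy\le C\tau^{-1/2}\int_0^\infty\frac\rho\tau\,e^{-\rho^2/(C\tau)}\Big(\rho^2+\frac{\rho^3}\ell\Big)d\rho\le C\tau^{1/2}.
\]
Integrating in $\tau$, we find that a pulse $v=f\one_{D\times I}$ satisfies $0\le\cG v\le C\ell^3$ on $Q\cap(\Omega\times I)$. If its mass is $m$, then also $b\|v\|_2^2\le\eps m$. Since $\ell^3+\eps=\omega\ell^2$, Lemma \ref{kernel} yields
\begin{equation}\label{self}
\cB[v,v]\le C_1\omega\ell^2m+Km^2 .
\end{equation}

\medskip
(ii) \emph{Two pulses.} Let $D$ have side length $\rho$. Let $v_i=f\one_{D\times I_i}$, $i=1,2$, be pulses of masses $m_1\ge m_2>0$ such that
\begin{equation}\label{lag}
\rho^2/16\le|t_1-t_2|\le\rho^2\quad\text{for all }t_1\in I_1,\ t_2\in I_2 .
\end{equation}
Then $v_1v_2=0$. Of the two terms containing $\cG$ in Lemma \ref{kernel}, one vanishes, because $\cG$ acts forward in time. In the other, the integrand has one sign, and $G\ge c/\rho$ at all relevant points by \eqref{gauss} and \eqref{lag}. Hence, with some $c_1>0$,
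\[
|\cB[v_1,v_2]|\ge(c_1/\rho-K)\,m_1m_2 .
\]
Let $\rho\le\rho_*:=\min\{1,c_1/(4K)\}$. By \eqref{snc}, the Cauchy--Schwarz inequality holds for $\cB$ on the span of $v_1$ and $v_2$. Together with \eqref{self}, it gives
\[
\Big(\frac{c_1}\rho-K\Big)^2\le\Big(\frac{C_1\omega\ell^2}{m_1}+K\Big)\Big(\frac{C_1\omega\ell^2}{m_2}+K\Big).
\]
We subtract $K^2$ and use $\rho\le\rho_*$ and $m_2\le m_1$ to get
\[
\frac{c_1^2}{2\rho^2}\le\frac{C_1^2\omega^2\ell^4}{m_1m_2}+\frac{2KC_1\omega\ell^2}{m_2}.
\]
Thus the lighter pulse satisfies
\begin{equation}\label{light}
m_2\le C\rho^2\omega\ell^2\Big(\frac{\omega\ell^2}{m_1}+1\Big).
\end{equation}

\medskip
(iii) \emph{Iteration over scales.} If $8\ell>\rho_*$, then \eqref{keyest} follows directly from \eqref{frost2}. Otherwise, put $\rho_k:=2^k\ell$, and let $n\ge3$ be the largest integer with $\rho_n\le\rho_*$. A \emph{box of size $\rho$} is a set $D\times I$, where $D$ is a cube of side length $\rho$ and $I$ is an interval of length $\rho^2$. Define
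\[
M_k:=\sup\Big\{\rho_k^{-3}\iint_{D\times I}f:\ D\times I\text{ is a box of size }\rho_k\Big\}.
\]
By \eqref{frost2}, $M_2\le C\ell\le C\omega$. We claim that
\begin{equation}\label{rec}
M_k\le\max\big\{\omega\sqrt n,\ M_{k-1}+C\omega(n^{-1/2}+\rho_k)\big\}\quad\text{for }3\le k\le n .
\end{equation}

Consider a box $D\times I$ of size $\rho=\rho_k$ with $\iint_{D\times I}f=X\rho^3$ and $X>\omega\sqrt n$. Divide $I$ into $4^k=\rho^2/\ell^2$ intervals of length $\ell^2$, and let $I_1$ be one whose pulse has the largest mass $m_1$. Then
\[
m_1\ge X\rho\ell^2\ge\omega\sqrt n\,\rho\ell^2 .
\]
Let $I'$ be the interval of length $\rho^2/4$ with the same midpoint as $I_1$. The set $D\times I'$ consists of eight boxes of size $\rho/2$, so the integral of $f$ over it is at most $M_{k-1}\rho^3$.

Now let $I_2$ be an interval of the subdivision that is not contained in $I'$. Its distance from $I_1$ is at least $\rho^2/8-3\ell^2/2\ge\rho^2/16$, because $\rho\ge8\ell$. Hence \eqref{lag} holds, and by \eqref{light} the corresponding mass is at most $C\rho\,\omega\ell^2(n^{-1/2}+\rho)$. There are at most $\rho^2/\ell^2$ such intervals. Consequently
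\[
X\rho^3\le M_{k-1}\rho^3+C\rho^3\omega(n^{-1/2}+\rho),
\]
which proves \eqref{rec}.

Since $\sum_{k\le n}\rho_k\le2$, iterating \eqref{rec} gives $M_n\le C\omega\sqrt n$. Finally, $n\le\log_2(1/\ell)$, and $Q$ is covered by a bounded number of boxes of size $\rho_n\in(\rho_*/2,\rho_*]$. This proves \eqref{keyest}.
\end{proof}

\begin{corollary}\label{measure}
Assume {\bf (C3)}, and let $\bu^*,b,\lambda_0,E$ be as in Proposition \ref{key}. If $b=0$, then $|E|=0$. If $0<b\le1$, then $|E|\le C\sqrt{b\ln(2/b)}$.
\end{corollary}

\begin{proof}
For any $\ell\in(0,1]$, the function $f=\one_E/(5\ell)$ satisfies \eqref{frost}, and $bf\le\eps:=b/\ell$. Hence
\[
|E|\le C\big(\ell^2+b\ell^{-2}\big)\sqrt{\ln(2/\ell)} .
\]
Let $\ell\to0$ if $b=0$, and take $\ell=b^{1/4}$ otherwise.
\end{proof}

\subsection{Sparsity of the drug control}

We denote the set of intermediate doses by
\[
\cI(\bu):=\big\{(x,t)\in Q:\ u_1(x,t)\notin\{\lo_1,0,\up_1\}\big\}.
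\]

\begin{theorem}[Bang-off-bang principle]\label{main}
Let {\bf (A1)}--{\bf (A5)} and {\bf (C1)}--{\bf (C3)} hold, and let $\bu^*$ be a local minimizer of {\bf (CP)}.
\begin{itemize}
\item[\rm(a)] If $b_3=0$, then $u_1^*\in\{\lo_1,0,\up_1\}$ a.e. in $Q$.
\item[\rm(b)] If $0<b_3\le1$, then $|\cI(\bu^*)|\le C\sqrt{b_3\ln(2/b_3)}$. The constant is independent of $b_3$ and $\bu^*$, and it is uniform for targets in bounded subsets of $L^2(Q)\times H^1(\Omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\cI(\bu^*)=E_+\cup E_-$, where
\begin{equation}\label{Epm}
E_+:=\{0<u_1^*<\up_1\},\qquad E_-:=\{\lo_1<u_1^*<0\}.
\end{equation}
Lemma \ref{nec} applies to these sets with $b=b_3$ and $\lambda=\pm\kappa$. It gives \eqref{snc} on each of them, together with $s^*\ge\kappa$ on $E_+$ and $s^*\le-\kappa$ on $E_-$. Both assertions now follow from Corollary \ref{measure} with $\lambda_0=\kappa$.
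\end{proof}

\begin{remark}
If $\lo_1\in\{0,-\up_1\}$, the total dose therefore determines the treated volume up to a small error:
\[
0\le|\{u_1^*\ne0\}|-\frac{\|u_1^*\|_1}{\up_1}\le C\sqrt{b_3\ln(2/b_3)} .
\]
The hypothesis $\kappa>0$ cannot be dropped. For $\kappa=b_3=0$, every admissible control is optimal for the targets that it produces.
\end{remark}

\subsection{Existence for nonconvex drug costs}

We next treat drug costs to which the direct method does not apply. The passage to the convex envelope is standard \cite{CK,Wa}. The new point is that its exactness needs no hypothesis on the solution.

\begin{theorem}[Exact convexification]\label{nonconvex}
Let {\bf (A1)}--{\bf (A5)} and {\bf (C1)}--{\bf (C3)} hold. Let $j:[\lo_1,\up_1]\to[0,+\infty]$ be lower semicontinuous, with $j(0)=0$ and $j(z)>0$ for $z\ne0$, and let $\tilde\jmath$ be its convex envelope. Then:
\begin{itemize}
\item[\rm(a)] $J_j$ attains its minimum on $\uad$. The functionals $J_j$ and $J_{\tilde\jmath}$ have the same minimal value and the same global minimizers.
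\item[\rm(b)] Every minimizing sequence for $J_j$ has a subsequence that converges weakly to a minimizer and whose drug components converge strongly in $L^2(Q)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $j$ is lower semicontinuous on a compact interval, so is $\tilde\jmath$. Moreover, every finite value of $\tilde\jmath$ can be written as
\[
\tilde\jmath(z)=\tau j(z')+(1-\tau)j(z''),\qquad z=\tau z'+(1-\tau)z'',\qquad0<\tau<1,
\]
where $z'=z''$ is allowed; see \cite[Cor.~3.47]{RW}. Let $O$ be the union of all open intervals on which $\tilde\jmath$ is finite and affine. The representation shows that $\tilde\jmath=j$ outside $O$, and that $\tilde\jmath$ vanishes only at $0$. Hence the slope of $\tilde\jmath$ on each of these intervals is nonzero, since otherwise the interval would consist of minimizers of $\tilde\jmath$.

(a) Let $\bu^*$ be any minimizer of $J_{\tilde\jmath}$. Let $\tilde\jmath$ be affine on $(z',z'')$ with slope $\lambda\ne0$. By Lemma \ref{nec} and Corollary \ref{measure}, with $b=0$ and $\lambda_0=|\lambda|$, the set $\{z'<u_1^*<z''\}$ is null. Countably many such intervals cover $O$, so
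\begin{equation}\label{avoid}
u_1^*\notin O\quad\text{a.e. in }Q .
\end{equation}
Thus $J_j(\bu^*)=J_{\tilde\jmath}(\bu^*)$. Since $J_{\tilde\jmath}\le J_j$ and $J_{\tilde\jmath}$ has a minimizer, (a) follows.

(b) We use an idea of Visintin \cite{Vi}. By (a), a minimizing sequence $\bu^n$ for $J_j$ is also minimizing for $J_{\tilde\jmath}$. Along a subsequence, it converges weakly to a minimizer $\bu^*$, and $u_1^n$ generates a Young measure $\nu$ with barycenter $u_1^*$. The three terms of $J_{\tilde\jmath}$ are weakly lower semicontinuous and their sum converges to its value at $\bu^*$, so each of them does. Hence
\[
\iint_Q\int\tilde\jmath\,d\nu\le\lim_{n\to\infty}\iint_Q\tilde\jmath(u_1^n)=\iint_Q\tilde\jmath(u_1^*).
\]
So equality holds in Jensen's inequality almost everywhere. Wherever $\nu$ is not a Dirac measure, this forces $u_1^*\in O$. By \eqref{avoid}, $\nu$ is a Dirac measure almost everywhere. Therefore $u_1^n\to u_1^*$ in measure, and hence in $L^2(Q)$.
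\end{proof}

\begin{remark}
The theorem covers the costs $\frac{b_3}2z^2+\kappa\one_{\{z\ne0\}}$ and $\frac{b_3}2z^2+\kappa|z|^a$ with $0<a<1$. It covers the restriction of the drug to finitely many dose levels that include zero, by setting $j=+\infty$ elsewhere. If $\lo_1\in\{0,-\up_1\}$, the convex envelope of $\kappa\up_1\one_{\{z\ne0\}}$ is $\kappa|z|$. For $b_3=0$, problem {\bf (CP)} then has exactly the same solutions as the problem in which $\kappa\|u_1\|_1$ is replaced by $\kappa\up_1|\{u_1\ne0\}|$.
\end{remark}

\subsection{The perimeter of the treated region}

A bang-off-bang control could still imitate an intermediate dose through very fine spatial oscillations. The next theorem limits these oscillations. We write $\mathrm{TV}(w)$ for the total variation of $w$ in $\Omega$. Bounds of this type have been derived from stability for nonlocal minimal surfaces in \cite{CSV}, by a different argument. The use of Taylor polynomials near critical points follows an idea of Yomdin \cite{Yo}.

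\begin{theorem}[Uniform variation bound]\label{bv}
Let {\bf (A1)}--{\bf (A5)} and {\bf (C1)}--{\bf (C3)} hold, and assume that $h\in C^4(-1,1)$ and $\widehat\vp_Q\in L^\infty(Q)$. Let $\bu^*$ be a local minimizer of {\bf (CP)}. If $b_3=0$, assume that it is a local minimizer in the sense of $L^2(Q)^2$. Then, for every $\delta\in(0,T)$,
\begin{equation}\label{bvest}
\int_\delta^T\mathrm{TV}(u_1^*(t))\,dt\le C_\delta,
\end{equation}
where $C_\delta$ also depends on a bound for $\|\widehat\vp_Q\|_\infty$, but not on $b_3$ or $\bu^*$. In particular, for $b_3=0$ the set $\{u_1^*(t)\ne0\}$ has finite perimeter in $\Omega$ for a.e. $t$.
\end{theorem}

\begin{proof}
(i) \emph{The case $b_3>0$.} By \eqref{adj} and \eqref{emb}, $p^*$ is uniformly H\"older continuous, and $p^*(T)=0$. After decreasing $\delta$, independently of $b_3$ and $\bu^*$, formula \eqref{proj} shows that $u_1^*=0$ for $t\ge T-\delta$. For a.e. $t\in(\delta,T-\delta)$, Lemma \ref{reg} of the Appendix allows us to extend $s^*(t)$ to $\R^3$ with $C^{3,1/2}$ norm at most some constant $K_\delta$.

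Fix a coordinate direction $i$ and one of the sets $E=E_\pm$ from \eqref{Epm}. On $E$ we have $b_3\partial_iu_1^*=\partial_is^*$, while $\partial_iu_1^*=0$ a.e. outside $E_+\cup E_-$. For $k=0,1,2,\dots$, put
\[
\eps_k:=2^{-k}K_\delta,\qquad\ell_k:=2^{-2(k+2)/5},\qquad\text{so that}\quad K_\delta\ell_k^{5/2}=\eps_k/4 .
\]
Let $f_k$ equal $|\partial_iu_1^*|$ on the set
\[
E\cap\{\delta<t<T-\delta\}\cap\{\eps_k/2<|\partial_is^*|\le\eps_k\},
\]
and zero elsewhere. Then $b_3f_k\le\eps_k$.

To verify \eqref{frost}, fix $t$, and let $g$ be the restriction of $s^*(t)$ to a segment of length $2\ell_k$ parallel to the $i$th axis. Let $\Pi$ be the quadratic Taylor polynomial of $g'$ at the midpoint. On the segment we have $|g'-\Pi|\le K_\delta\ell_k^{5/2}=\eps_k/4$, and therefore
\[
\{|g'|>\eps_k/2\}\subset\{|\Pi|>\eps_k/4\}\subset\{g'\ne0\}.
\]
The middle set is a union of at most three intervals. On each of them $g$ is monotone, and so is $\Phi\circ g$, which takes values in $[\lo_1,\up_1]$. Hence the integral of $f_k$ over the segment is at most $3(\up_1-\lo_1)$. By Fubini's theorem,
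\[
\int_{B_\rho(x)}f_k(y,t)\,dy\le3\pi(\up_1-\lo_1)\rho^2\quad\text{for }\rho\le\ell_k .
\]
The hypotheses of Proposition \ref{key} on $E$ were checked in the proof of Theorem \ref{main}. Applying the proposition to a fixed multiple of $f_k$, we obtain
\[
\iint_Qf_k\le C\big(\ell_k+\eps_k\ell_k^{-2}\big)\sqrt{\ln(2/\ell_k)}\le C_\delta\,2^{-k/5}\sqrt{k+1}.
\]
Summation over $k$, over $i$ and over the two sets $E_\pm$ gives \eqref{bvest}.

\medskip
(ii) \emph{The case $b_3=0$.} The control $\bu^*$ minimizes $\widehat J$ on the intersection $\mathcal K$ of $\uad$ with a closed $L^2$-ball centered at $\bu^*$. For $b\in(0,1]$, let $\bu^b$ be a minimizer on $\mathcal K$ of
\begin{equation}\label{approx}
\widehat J(\bu)+\tfrac12\|\vp-\vp^*\|_2^2+\tfrac b2\|\bu\|_2^2 .
\end{equation}
Comparison with $\bu^*$ shows that $\|\bu^b\|_2\le\|\bu^*\|_2$, and that $\vp^b\to\vp^*$ in $L^2(Q)$ and $\widehat J(\bu^b)\to\widehat J(\bu^*)$ as $b\to0$. By Remark \ref{weak}, any weak cluster point $\tilde\bu$ minimizes $\widehat J$ on $\mathcal K$ and has the tumor fraction $\vp^*$.

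We claim that $\tilde\bu=\bu^*$. For fixed $\vp=\vp^*$, the state system is affine in $(\mu,\sigma,\bu)$. So all the controls $\bu^*+\tau(\tilde\bu-\bu^*)$, $0\le\tau<1$, have the tumor fraction $\vp^*$. By convexity of the control cost, they minimize $\widehat J$ on $\mathcal K$. They lie in the interior of the ball and are thus local minimizers. Theorem \ref{main}(a), applied for all rational $\tau$, forces $\tilde u_1=u_1^*$.

Next, \eqref{ss2} gives $\tilde\sigma-\sigma^*=-w/\chi$, where $w:=\tilde\mu-\mu^*$. By \eqref{ss1},
\[
\alpha\dt w-\Delta w+(1+\chi^{-1})P(\vp^*)w=0,\qquad w(0)=0 .
\]
Hence $w=0$, and \eqref{ss3} yields $\tilde u_2=u_2^*$. This proves the claim.

Since $\|\bu^b\|_2\le\|\bu^*\|_2$, it follows that $\bu^b\to\bu^*$ strongly in $L^2(Q)^2$. For small $b$, the control $\bu^b$ is therefore a local minimizer of \eqref{approx} on $\uad$. Up to a constant, \eqref{approx} is the cost \eqref{cost} with the weights $b_1+1$, $b_2$, $b$ and the bounded target $(b_1\widehat\vp_Q+\vp^*)/(b_1+1)$. So part (i) applies to $\bu^b$, and \eqref{bvest} follows from the lower semicontinuity of $\mathrm{TV}$ and Fatou's lemma. The statement on the perimeter holds because $u_1^*$ takes at most three values.
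\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{sharp}
Let {\bf (A1)}--{\bf (A5)} hold with constant $P$, constant initial data and $\lo_2=\up_2=0$. Let $b_2=0$ and $\kappa>0$. In each of the following statements, $b_1>0$ and $c>0$ can be chosen independently of $b_3$, and the targets stay in a bounded subset of $L^\infty(Q)$.
\begin{itemize}
\item[\rm(a)] For every sufficiently small $b_3>0$, there are a target $\widehat\vp_Q$ and a local minimizer $\bu^*$ of {\bf (CP)} with $|\cI(\bu^*)|\ge c\sqrt{b_3}$.
\item[\rm(b)] If $h$ is constant, then for every $b_3\in[0,1]$ there are a target $\widehat\vp_Q$ and a local minimizer $\bu^*$ of {\bf (CP)} with $|\cI(\bu^*)|\ge c$.
\end{itemize}
\end{theorem}

\begin{proof}
We prescribe the control and the switching function, and compute the target. Let $w\in C^0[0,T]$ satisfy $0\le w<\up_1$. Let $\psi\in C^2[0,T]$ be nonnegative and vanish near $T$, and assume that
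\begin{equation}\label{compat}
\psi=\kappa+b_3w\ \text{ where }w>0,\qquad\psi\le\kappa\ \text{ where }w=0 .
\end{equation}
In both cases below, $\psi$ will stay in a fixed bounded subset of $C^2[0,T]$.

By uniqueness, the state of $\bu^*:=(w,0)$ is constant in space. It solves a system of ordinary differential equations, from which we see that $\vp^*$ is uniformly bounded in $C^2[0,T]$. Put $p:=\psi/h(\vp^*)$, and define $r$ and $q$ by
\[
-r'=-\chi\alpha p'+(1+\chi)P\cdot(p-r),\quad r(T)=0,\qquad q:=-\alpha p'+P\cdot(p-r).
\]
Then \eqref{a2}--\eqref{a4} hold, and $p,q,r$ are bounded in $C^1[0,T]$ in terms of $\|\psi\|_{C^2}$. We may therefore fix $b_1\ge1$, depending only on a bound for this norm and on the data of the state system, such that
\[
b_1-F'''(\vp^*)q-h''(\vp^*)wp\ge1 .
\]
Now define $\widehat\vp_Q$ by equation \eqref{a1}. It is uniformly bounded, $(p,q,r)$ is the adjoint state of $\bu^*$, and $s^*=\psi$.

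Since $b_2=0$, Lemma \ref{linear} with $m=3$ shows that the adjoint state depends continuously on $\bu\in\U$ in the norm of $L^\infty(Q)^3$. As $P$ is constant, the form $\cR$ in \eqref{rem} is nonnegative at all admissible controls close to $\bu^*$. Let $\bu=(w+v,0)\in\uad$ with $\|v\|_\infty$ small. Taylor's formula, \eqref{first}, \eqref{second} and \eqref{compat} give
\begin{equation}\label{taylor}
\widehat J(\bu)-\widehat J(\bu^*)\ge\iint_Q(\kappa-\psi)^+|v|+\frac{b_3}2\|v\|_2^2-C\sup|h'|\iint_Q|\xi^vv|,
\end{equation}
where $\xi^v$ is computed at a control between $\bu^*$ and $\bu$.

(b) Fix $w\in C_c^\infty(0,T)$ with $0\le w<\up_1$ and $w\not\equiv0$. Choose $\psi_0\in C_c^\infty(0,T)$ with $0\le\psi_0\le\kappa$ and $\psi_0=\kappa$ on the support of $w$, and let $\psi:=\psi_0+b_3w$. Since $h'=0$, the right-hand side of \eqref{taylor} is nonnegative. So $\bu^*$ is a local minimizer, and $\cI(\bu^*)=\Omega\times\{w>0\}$.

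(a) Let $t_0:=T/2$. Choose a nonnegative $\psi_0\in C_c^\infty(0,T)$ with $\psi_0(t)=\kappa-(t-t_0)^2$ near $t_0$ and $\psi_0(t)<\kappa$ for $t\ne t_0$. Choose $\zeta\in C_c^\infty(0,T)$ with $0\le\zeta\le1$ and $\zeta=1$ near $t_0$. For $d\in(0,1)$ with $d^2<\up_1$, let
\[
\psi:=\psi_0+d^2b_3\zeta,\qquad w:=(\psi-\kappa)^+/b_3 .
\]
Then \eqref{compat} holds. For small $b_3$ we have $w>0$ exactly when $|t-t_0|<d\sqrt{b_3}$, so $|\cI(\bu^*)|=2d|\Omega|\sqrt{b_3}$.

It remains to prove local optimality. Let $I:=\{|t-t_0|<2d\sqrt{b_3}\}$, $v_1:=v\one_{\Omega\times I}$ and $v_2:=v-v_1$. The solution $y$ of \eqref{l1}--\eqref{l3} with the direction $v_1$ vanishes before $I$. By Lemma \ref{linear},
\[
\|y\|_{L^2(\Omega\times I)}\le|I|\,\|\dt y\|_2\le C|I|\,\|v_1\|_2 .
\]
Duhamel's formula for \eqref{l2} gains another factor $|I|$, so $\|\xi^{v_1}\|_{L^2(\Omega\times I)}\le C|I|^2\|v_1\|_2$. Lemma \ref{L1} gives $\|\xi^{v_1}\|_\infty\le C\|v\|_\infty$ and $\|\xi^{v_2}\|_1\le C\|v_2\|_1$. Altogether,
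\[
\iint_Q|\xi^vv|\le Cd^2b_3\|v\|_2^2+C\|v\|_\infty\|v_2\|_1,
\]
with $C$ independent of $d$ and $b_3$. Fix $d$ so small that the first term is absorbed by the Tikhonov term in \eqref{taylor}. For each fixed $b_3$, the function $\kappa-\psi$ has a positive lower bound outside $I$. Hence the second term is absorbed by the first integral in \eqref{taylor} once $\|v\|_\infty$ is small. Thus $\bu^*$ is a local minimizer.
\end{proof}

\section{Appendix}

We prove the regularity of the switching function that was used in Theorem \ref{bv}.

\begin{lemma}\label{reg}
Let {\bf (A1)}--{\bf (A5)}, {\bf (C1)} and {\bf (C2)} hold, and assume that $h\in C^4(-1,1)$ and $\widehat\vp_Q\in L^\infty(Q)$. Then, for all $\bu\in\uad$ and $\delta\in(0,T/2)$,
\[
\|h(\vp)p\|_{L^\infty(\delta,T-\delta;C^{3,1/2}(\overline\Omega))}\le C_\delta,
\]
where $C_\delta$ also depends on a bound for $\|\widehat\vp_Q\|_\infty$.
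\end{lemma}

\begin{proof}
Let $W_{\rm loc}$ be the set of all $w$ such that $\zeta w\in W_{10}$ for every $\zeta\in C_c^\infty(0,T)$. By \eqref{emb}, such functions and their spatial gradients are bounded locally in time. Hence $W_{\rm loc}$ is closed under products and under composition with $C^2$ functions.

Let $\gamma\ne0$, $w\in W_2$ and $g:=\gamma\dt w-\Delta w$. The function $\zeta w$ vanishes near $0$ and $T$ and satisfies
\begin{equation}\label{cut}
\gamma\dt(\zeta w)-\Delta(\zeta w)=\zeta g+\gamma\zeta'w .
\end{equation}
This has two consequences, each with the corresponding estimate.

(i) If $g$ belongs to $L^{10}$ locally in time, then $w\in W_{\rm loc}$. Indeed, $w\in L^{10}(Q)$ by \eqref{emb}, and maximal regularity applies to \eqref{cut}, with time reversed if $\gamma<0$.

(ii) If $g\in W_{\rm loc}$, then $w(t)$ is bounded in $C^{3,1/2}(\overline\Omega)$ locally in time. Indeed, by (i), the right-hand side of \eqref{cut} has a time derivative in $L^{10}(Q)$. Taking difference quotients in time, we find that $\dt w\in W_{\rm loc}$. Hence $\Delta w=\gamma\dt w-g$ is bounded in $C^{1,1/2}(\overline\Omega)$ locally in time, and the Schauder estimates for the Neumann problem give the claim.

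We apply (i) to \eqref{ss2} and obtain $\vp\in W_{\rm loc}$. Then (i), applied to \eqref{ss1} and \eqref{ss3}, gives $\mu,\sigma\in W_{\rm loc}$. In view of \eqref{sep}, (ii) now applies to $\vp$.

By \eqref{a1}, \eqref{adj} and the boundedness of $\widehat\vp_Q$, the function $-\beta\dt q-\Delta q$ is bounded in $L^{10}(Q)$. So $q\in W_{\rm loc}$ by (i). The right-hand side of \eqref{a2} then lies in $W_{\rm loc}$, and (ii) applies to $p$. Since $h\in C^4([r_*,r^*])$, the assertion follows.
\end{proof}

\end{document}
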